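\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\LARGE \bf A Short Proof of the Equilibrium Characterization for Misbehavior Inspection in\\ V2I-enabled Highway Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicle-to-Infrastructure (V2I) communications let a highway operator assign lanes according to the class that each vehicle reports, so a false report can buy access to a faster lane. Wu, Jin, Amin, and Jaillet modeled the inspection of such reports as a signaling game with two classes and strictly monotone congestion costs, and determined its equilibrium in four parameter regions. We give a shorter, self-contained proof of their theorem in the same model. Once the vehicles respond optimally, the operator's gain from inspecting has the sign of an explicit constant minus the inspection rate. The equilibrium rate is therefore that constant truncated to $[0,1]$, and the four cases follow by substitution. The argument also covers the boundaries between the regions. An equilibrium exists exactly when the cost difference between the lanes attains a specified value. The original formulas presuppose this, and continuous costs guarantee it.
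\end{abstract}

\section{Introduction}
Vehicle-to-Infrastructure (V2I) communications allow tolls to be collected and lanes to be managed on the basis of messages sent by vehicles \cite{papadimitratos}. When these messages can be falsified, the operator must decide how often to check them. Such decisions are the subject of inspection games \cite{avenhaus}, which have been applied to tax compliance \cite{graetz} and, more recently, to false claims for benefits and reimbursements \cite{jalota,kulpmann}. On a highway there is the further effect of congestion: each vehicle that enters a priority lane without authorization makes that lane less attractive to the next one.

In this paper, we revisit the signaling game that Wu, Jin, Amin, and Jaillet \cite{wu} introduced for this setting. Their main theorem gives the unique Perfect Bayesian Equilibrium (PBE) in a regime with no misbehavior, and in three subregimes with misbehavior and zero, partial, or complete inspection. Theirs is the only earlier proof that we know of. It rests on four preliminary results: equilibrium costs are finite, high-priority agents comply, some low-priority agents comply, and the operator follows a threshold rule. It then treats the regimes separately. For each of the three levels of inspection, it derives a candidate equilibrium and checks for which parameters the candidate is valid.

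Our proof solves the game once for all parameter values, in two steps. First, the optimality conditions of the agents reduce to a single equation for the misbehavior rate. Second, that equation shows that the operator's gain from inspecting the priority lane has the sign of $t-y$, where $y$ is the inspection rate and $t$ depends only on the data of the game. Hence $y$ is the point of $[0,1]$ closest to $t$. No candidates have to be enumerated or verified, and no separate lemma on finite equilibrium costs is needed. The regimes appear only when the final formula is evaluated.

Under the cost assumptions of \cite{wu}, we thus obtain all of the formulas in their theorem. We also obtain uniqueness on the regime boundaries, which \cite{wu} leaves aside. Existence requires that the equation for the misbehavior rate have a solution, as it does for continuous costs; see Remark~\ref{rem:inverse}.

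The model, the threshold misbehavior rate, and the formulas in the four regions are due to \cite{wu}, and we reprove the preliminary facts from that paper that we need. Determining each side's mixing rate from the other side's indifference is classical \cite{avenhaus,graetz}. The agents' conditions are those of Wardrop \cite{wardrop}, and writing optimality conditions on an interval as a projection is standard \cite{facchinei}. Our contribution is the reduction that lets one such projection solve this game.

\section{Modeling Misbehavior}\label{sec:model}
We recall the model of \cite{wu} in lighter notation.\footnote{Our $z,x,y,w$ are $\sigma^t_h,\sigma^t_l,\sigma^d_{\mathrm H},\sigma^d_{\mathrm L}$ in \cite{wu}, and our $p,p_h,k,F,\Delta,\hat x$ are $p^t_l,p^t_h,p^d,F_l,\Delta c^\theta,\widehat\sigma^t_l$. All references to \cite{wu} are to its arXiv version.} A non-atomic population consists of a fraction $\theta\in(0,1)$ of high-priority agents (type $h$) and a fraction $1-\theta$ of low-priority agents (type $l$). They are entitled to servers $H$ and $L$, respectively. An agent \emph{misbehaves} by taking the other server. Let $z\in[0,1]$ and $x\in[0,1]$ be the misbehavior rates of types $h$ and $l$. The travel costs $c_H(z,x)$ and $c_L(z,x)$ satisfy:
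\begin{enumerate}
\item[(A1)] $c_H(0,0)<c_L(0,0)<\infty$ and $c_H(0,1)>c_L(0,1)$.
\item[(A2)] $c_H$ is decreasing in $z$ and increasing in $x$, while $c_L$ is increasing in $z$ and decreasing in $x$.
\end{enumerate}
A third assumption of \cite{wu}, on how the costs vary with $\theta$, is not needed. As in the arguments of \cite{wu}, monotonicity is strict where the costs are finite, and a cost can be $+\infty$ only if the server carries more traffic than it does at $(0,0)$. Total traffic is fixed, so the two costs are never infinite together. We can therefore define
\[
D(z,x)=c_L(z,x)-c_H(z,x)\in[-\infty,\infty],\qquad \Delta(x)=D(0,x).
\]
By (A1) and (A2), $\Delta(0)$ is finite, and
\begin{gather}
D(z,0)\geq\Delta(0)>0>\Delta(1)\quad\text{for all }z,\label{eq:ends}\\
\sgn(x-x')=\sgn\bigl(\Delta(x')-\Delta(x)\bigr)\quad\text{whenever $\Delta(x)$ is finite.}\label{eq:mono}
\end{gather}
In particular, $\Delta$ takes each finite value at most once.

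\begin{remark}\label{rem:inverse}
Two of the formulas in \cite[Theorem 1]{wu} evaluate $\Delta^{-1}$ at a point of $(0,\Delta(0))$, and so presuppose that $\Delta$ attains that value. Monotonicity alone does not ensure this, because a cost may jump. Continuity of $\Delta:[0,1]\to[-\infty,\infty)$ does. We do not assume continuity; Theorem~\ref{thm:main} states exactly when a PBE exists.
\end{remark}

\section{Signaling game for misbehavior inspection}
The operator observes the server that an agent takes, but not the agent's type. She inspects agents on $H$ and $L$ with probabilities $y$ and $w$, and pays $k>0$ per inspection. A misbehaving agent of type $l$ incurs a technology cost $p>0$ and, if inspected, pays the operator a fine $F\geq0$. For type $h$ these amounts are $p_h\geq0$ and $F_h\geq0$. The expected utilities of the agents are
\begin{align*}
U_h(H)&=-c_H, & U_h(L)&=-c_L-p_h-F_hw,\\
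U_l(L)&=-c_L, & U_l(H)&=-c_H-p-Fy.
\end{align*}
The operator holds beliefs $\beta(\cdot|H)$ and $\beta(\cdot|L)$, which are probability distributions on $\{h,l\}$. Her expected utilities on the two servers are $(F\beta(l|H)-k)y$ and $(F_h\beta(h|L)-k)w$.

All four rationality conditions have the same form. Call a rate $r\in[0,1]$ \emph{optimal for the gain} $g\in[-\infty,\infty]$ if
\[
r>0\ \Rightarrow\ g\geq0\qquad\text{and}\qquad r<1\ \Rightarrow\ g\leq0 .
\]
This depends only on the sign of $g$. In these terms, \cite[Definition 1]{wu} reads as follows.

\begin{definition}
A profile $(z,x,y,w)\in[0,1]^4$ and beliefs $\beta$ form a PBE if they satisfy:
\begin{itemize}
\item \emph{Sequential rationality}:
\begin{subequations}
\begin{align}
&z\text{ is optimal for the gain }-D(z,x)-p_h-F_hw,\label{eq:z}\\
&x\text{ is optimal for the gain }D(z,x)-p-Fy,\label{eq:x}\\
&y\text{ is optimal for the gain }F\beta(l|H)-k,\label{eq:y}\\
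&w\text{ is optimal for the gain }F_h\beta(h|L)-k.\label{eq:w}
\end{align}
\end{subequations}
\item \emph{Consistency}: whenever the respective denominator is positive,
\begin{equation}\label{eq:bayes}
\beta(l|H)=\frac{(1-\theta)x}{\theta(1-z)+(1-\theta)x},\qquad
\beta(h|L)=\frac{\theta z}{\theta z+(1-\theta)(1-x)}.
\end{equation}
\end{itemize}
\end{definition}

\section{Equilibrium Characterization}
Sec.~\ref{sec:general} solves the agents' conditions for an arbitrary inspection strategy. Sec.~\ref{sec:regimes} inserts the result into the operator's condition and states the theorem.

\subsection{General properties of PBE}\label{sec:general}
Type $l$ agents move to $H$ until the saving in travel cost no longer exceeds the expected price of misbehavior, $p+Fy$.

\begin{lemma}\label{lem:agents}
For any $(y,w)$, conditions \eqref{eq:z} and \eqref{eq:x} hold if and only if
\begin{equation}\label{eq:agents}
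z=0\qquad\text{and}\qquad\Delta(x)=\min\{p+Fy,\ \Delta(0)\}.
\end{equation}
In that case $x<1$.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:z} and \eqref{eq:x} hold. Then $D(z,x)>0$: it is at least $p+Fy$ if $x>0$, by \eqref{eq:x}, and at least $\Delta(0)$ if $x=0$, by \eqref{eq:ends}. So the gain in \eqref{eq:z} is negative, and $z=0$. Now $\Delta(x)>0>\Delta(1)$, so $x<1$. By \eqref{eq:x}, $\Delta(x)\leq p+Fy$, with equality if $x>0$. Also $\Delta(x)\leq\Delta(0)$, with equality if $x=0$. This gives \eqref{eq:agents}.

Conversely, \eqref{eq:agents} gives $D(z,x)>0$, so $z=0$ is optimal. It also gives $\Delta(x)\leq p+Fy$, with equality if $x>0$, since then $\Delta(x)<\Delta(0)$. So $x$ is optimal.
\end{proof}

\subsection{Equilibrium regimes}\label{sec:regimes}
Define two constants:
\begin{equation}\label{eq:constants}
\hat x=\begin{cases}\dfrac{\theta k}{(1-\theta)(F-k)}&\text{if }k<(1-\theta)F,\\[2ex]
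1&\text{otherwise,}\end{cases}
\qquad\qquad t=\frac{\Delta(\hat x)-p}{F}.
\end{equation}
The first is the threshold rate of \cite{wu}, extended by the value $1$ to high inspection costs. Since $0<\hat x\leq1$, we have $\Delta(\hat x)<\Delta(0)$. We allow $t=-\infty$. In particular, if $F=0$, then $\hat x=1$, the numerator of $t$ is negative, and we set $t=-\infty$. In all cases, $\Delta(\hat x)-p-Fy$ has the sign of $t-y$.

The next lemma is the main step. It removes both the belief and the misbehavior rate from the operator's condition.

\begin{lemma}\label{lem:operator}
If \eqref{eq:bayes} and \eqref{eq:agents} hold, then $F\beta(l|H)-k$ has the sign of $t-y$.
\end{lemma}

\begin{proof}
We show that
\[
\sgn\bigl(F\beta(l|H)-k\bigr)=\sgn(x-\hat x)=\sgn\bigl(\Delta(\hat x)-\Delta(x)\bigr)=\sgn\bigl(\Delta(\hat x)-p-Fy\bigr).
\]
Multiplying $F\beta(l|H)-k$ by $\theta+(1-\theta)x>0$ gives $(1-\theta)(F-k)x-\theta k$. This affine function of $x$ is negative at $0$ and equals $(1-\theta)F-k$ at $1$. So either it increases through zero at $\hat x<1$, or it is negative on $[0,1)$ and $\hat x=1$. Since $x<1$ by Lemma~\ref{lem:agents}, the first equality follows. The second is \eqref{eq:mono}. For the third, \eqref{eq:agents} shows that either $p+Fy=\Delta(x)$, or $p+Fy>\Delta(x)=\Delta(0)>\Delta(\hat x)$ and both signs are negative.
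\end{proof}

The regimes of \cite{wu} are the following.\footnote{In \cite{wu} the bounds $\Delta(\hat x)$ and $\Delta(\hat x)-F$ are replaced by their positive parts. Since $p>0$, this defines the same sets.}
\begin{enumerate}
\item Regime $A$: $p>\Delta(0)$.
\item Regime $B$: $p<\Delta(0)$, with the subregimes
\begin{itemize}
\item[$B_1$:] $k<(1-\theta)F$ and $p>\Delta(\hat x)$, or else $k>(1-\theta)F$;
\item[$B_2$:] $k<(1-\theta)F$ and $\Delta(\hat x)-F<p<\Delta(\hat x)$;
\item[$B_3$:] $k<(1-\theta)F$ and $p<\Delta(\hat x)-F$.
\end{itemize}
\end{enumerate}
Uniqueness and parts (a) and (b) below make up \cite[Theorem 1]{wu}.

\begin{theorem}\label{thm:main}
Under the cost assumptions of Sec.~\ref{sec:model}, $(z,x,y,w)$ and $\beta$ form a PBE if and only if
\begin{gather}
z=w=0,\qquad y=\min\{1,\max\{0,t\}\},\qquad\Delta(x)=\min\{p+Fy,\ \Delta(0)\},\label{eq:solution}\\
\beta(h|L)=0,\qquad\beta(l|H)=\frac{(1-\theta)x}{\theta+(1-\theta)x}.\label{eq:beliefs}
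\end{gather}
Thus there is at most one PBE. There is one exactly when the equation for $x$ has a solution, which is always the case if $\Delta$ is continuous. In the regimes above, the formulas become:
\begin{enumerate}
\item[(a)] Regime $A$: \quad $x=0$, \quad $y=0$, \quad $\beta(l|H)=0$.
\item[(b)] Regime $B$:

\underline{Subregime $B_1$}: \quad $x=\Delta^{-1}(p)$, \quad $y=0$, \quad $\beta$ as in \eqref{eq:beliefs}.

\underline{Subregime $B_2$}: \quad $x=\hat x$, \quad $y=(\Delta(\hat x)-p)/F$, \quad $\beta(l|H)=k/F$.

\underline{Subregime $B_3$}: \quad $x=\Delta^{-1}(p+F)$, \quad $y=1$, \quad $\beta$ as in \eqref{eq:beliefs}.
\end{enumerate}
In particular, the PBE always exists in $A$ and $B_2$, and it exists in $B_1$ and $B_3$ whenever the stated value of $\Delta^{-1}$ is defined.
\end{theorem}

Appendix~\ref{app:proof} derives the theorem from the two lemmas.

By \eqref{eq:solution}, the equilibrium price of misbehavior is
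\[
p+Fy=\operatorname{median}\{p,\ \Delta(\hat x),\ p+F\}.
\]
Inspection can produce any price in $[p,p+F]$, and the equilibrium selects the one closest to $\Delta(\hat x)$. The subregimes $B_1$, $B_2$, and $B_3$ correspond to $\Delta(\hat x)$ lying below, inside, and above this interval.

The threshold $\hat x$ is non-decreasing in $k$ and non-increasing in $F$. Hence, over all parameters for which the PBE exists:
\begin{itemize}
\item[-] The misbehavior rate is non-increasing in $p$ and $F$, and non-decreasing in $k$, because the median is non-decreasing in each of its arguments.
\item[-] The inspection rate is non-increasing in $p$ and $k$, because $t$ is.\footnote{In $B_2$ it strictly decreases in $p$. Table 1 of \cite{wu} lists it as constant in $p$, but the formula in their theorem agrees with ours.}
\end{itemize}

\section{Toll Evasion Example}
The example in \cite{wu} has two $M/M/1$ servers of capacity $1700$ veh/hr each, a demand of $2400$ veh/hr, $\theta=0.3$, and a value of time of $50$ USD/hr. Thus
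\[
\Delta(x)=\frac{50}{20+1680x}-\frac{50}{980-1680x}\quad\text{for }x<\frac7{12},
\]
and $\Delta(x)=-\infty$ otherwise. This function is continuous into $[-\infty,\infty)$, so there is exactly one PBE for all $p,k>0$ and $F\geq0$. For $p=0.5$, $k=5$, and $F=100$ (in USD), we find $\hat x=3/133$, $\Delta(\hat x)\approx0.811$, and $t\approx0.0031$. Since $0<t<1$, the misbehavior rate is $\hat x\approx2.26\%$ and the inspection rate is $t\approx0.31\%$. These figures differ slightly from the $2.15\%$ and $0.34\%$ reported in \cite{wu}, although the formulas are the same.

\section{Concluding remarks}
We have reproved the equilibrium characterization of Wu, Jin, Amin, and Jaillet from one equation for the agents and one sign comparison for the operator. The operator's decision depends on whether the misbehavior rate exceeds a threshold, and congestion turns this into the question of whether the inspection rate falls short of a constant. Zero, partial, and complete inspection are the three outcomes of truncating that constant to $[0,1]$.

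\begin{appendices}
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
By Lemma~\ref{lem:agents}, conditions \eqref{eq:z} and \eqref{eq:x} are equivalent to \eqref{eq:agents}. Given \eqref{eq:agents}, we have $z=0$ and $x<1$, so both servers are used and consistency is equivalent to \eqref{eq:beliefs}. With these beliefs, the gain in \eqref{eq:w} is $-k<0$, so \eqref{eq:w} is equivalent to $w=0$. By Lemma~\ref{lem:operator}, condition \eqref{eq:y} is equivalent to
\[
y>0\ \Rightarrow\ y\leq t\qquad\text{and}\qquad y<1\ \Rightarrow\ y\geq t,
\]
that is, to $y=\min\{1,\max\{0,t\}\}$. Hence the PBE are exactly the solutions of \eqref{eq:solution} and \eqref{eq:beliefs}.

The right side of the equation for $x$ is now a fixed number in $(0,\Delta(0)]$. By \eqref{eq:mono}, the equation has at most one solution. If $\Delta$ is continuous, it has one by the intermediate value theorem, since $\Delta(1)<0$.

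It remains to substitute. In $A$ and $B_1$ we have $p>\Delta(\hat x)$; when $k>(1-\theta)F$, this is because $\Delta(\hat x)=\Delta(1)<0$. The inequalities defining the regimes, together with $\Delta(\hat x)<\Delta(0)$, therefore give:
\[
\begin{array}{c|cccc}
 & A & B_1 & B_2 & B_3\\ \hline
t & t<0 & t<0 & 0<t<1 & t>1\\
y & 0 & 0 & t & 1\\
\Delta(x)=\min\{p+Fy,\Delta(0)\} & \Delta(0) & p & \Delta(\hat x) & p+F
\end{array}
\]
The last row yields the stated values of $x$, and \eqref{eq:beliefs} yields the beliefs. In $B_2$ we have $y=t$, so Lemma~\ref{lem:operator} gives $\beta(l|H)=k/F$. \hfill$\square$
\end{appendices}

\end{document}
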